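\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Real}{\mathbb{R}}

\title{A Short Convergence Proof for Online Estimators\\ of Web Page Change Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A web crawler has to estimate how often a page changes, although each visit
reveals only whether the page differs from the stored copy. Avrachenkov, Patil,
and Thoppe proposed three online estimators for this task and proved that all of
them converge almost surely. The difficult one is a stochastic heavy-ball method
whose gradient and noise variance are unbounded. Their proof separates two
stepsize regimes, and each regime needs an extension of the stability and
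convergence theorems of the ODE method.

We give a half-page proof that covers both regimes at once, under weaker
hypotheses. It consists of one identity for an explicit sum of three squares,
followed by the supermartingale convergence theorem. We also reprove the results
for the other two estimators, rates included. Finally, the same identity settles
the two conjectures of these authors on polynomial stepsizes, apart from one
endpoint of the conjectured rate.
\end{abstract}

\section{Introduction}

A search engine answers queries from stored copies of web pages, and a crawler
refreshes these copies using limited bandwidth. A good crawling schedule depends
on the rates at which the pages change. These rates must be learned from very
coarse data: a visit shows that a page has changed, but not when or how many
times.

Avrachenkov, Patil, and Thoppe \cite{APT} introduced three estimators that need a
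constant amount of work per visit. One is based on the law of large numbers
(LLN), one on stochastic approximation (SA), and one on stochastic approximation
with Polyak's heavy-ball momentum \cite{Polyak} (SAM). Their main result is that
all three converge almost surely (a.s.) to the true rate.

Nearly all of the difficulty lies in the SAM estimator. In \cite{APT}, it is
written as a pair of recursions, for position and velocity, which run either on
one timescale or on two. Each case is then treated by the ODE method, using
results from \cite{Borkar,LB}. Those results do not allow for a perturbation term
that occurs in the position update, so their proofs have to be revisited as well.

An alternative to the ODE method is to find a Lyapunov function that is almost a
supermartingale. This idea goes back to Gladyshev \cite{Gladyshev} and to Robbins
and Siegmund \cite{RS}. The works closest to ours are those of Vidyasagar, who
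develops it for one timescale in \cite{V23} and for two timescales in \cite{V26}.
These are again two separate theories, with differently constructed Lyapunov
functions.

We follow the supermartingale idea and observe that the heavy-ball method needs
no such separation. A single explicit quadratic form works in both regimes, and
its drift can be computed in one line. The regime enters only through one
coefficient of the form.

Section~\ref{sec:setup} describes the model, the estimators, and our results.
Section~\ref{sec:analysis} proves the three theorems of \cite{APT} and compares
the argument with earlier ones. Section~\ref{sec:poly}, on which nothing else
depends, treats the conjectures. We conclude in Section~\ref{sec:conclusion}. The
appendix proves the two standard facts about recursive inequalities that we use.

\section{Setup, Goal, and Key Contributions}
\label{sec:setup}

\noindent\textbf{Setup}: A page changes at the points of a Poisson process of
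unknown rate $\Delta>0$. It is visited at time $t_0=0$ and at the points
$t_1<t_2<\cdots$ of an independent Poisson process of known rate $p>0$. Let $I_k$
be the indicator of a change in $(t_{k-1},t_k]$. Given the visit times, the $I_k$
are independent, and $I_k=0$ with probability $e^{-\Delta(t_k-t_{k-1})}$.
Averaging over the IID exponential gaps shows that $\{I_k\}$ is IID, with
\[
  \Pr\{I_k=0\}=a:=\frac{p}{\Delta+p}.
\]
The estimators of \cite{APT} are as follows. The sequences $\{\alpha_k\}$,
$\{\eta_k\}$, and $\{\beta_k\}$ are deterministic and positive, $\omega>0$ is a
constant, and $y_0,z_0,z_{-1}$ are arbitrary real numbers.
\begin{itemize}
\item \emph{LLN Estimator}: With $N_k=\sum_{j=1}^k(1-I_j)$,
\begin{equation}\label{e:LLN}
  x_k=\frac{p\,(k-N_k)}{N_k+\alpha_k}.
\end{equation}
\item \emph{SA Estimator}:
\begin{equation}\label{e:SA}
  y_{k+1}=y_k+\eta_k[I_{k+1}(y_k+p)-y_k].
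\end{equation}
\item \emph{SAM Estimator}: With $\zeta_k=(\beta_k-\omega\eta_k)/\beta_{k-1}$,
\begin{equation}\label{e:SAM}
  z_{k+1}=z_k+\eta_k[I_{k+1}(z_k+p)-z_k]+\zeta_k(z_k-z_{k-1}).
\end{equation}
\end{itemize}

\noindent\textbf{Goal}: Prove that $x_k$, $y_k$, and $z_k$ converge to $\Delta$
a.s., in the full generality of \cite[Theorems~1--3]{APT}, by as simple an
argument as possible.

\medskip
\noindent\textbf{Key Contributions}: Put $\gamma_k=\eta_k/\beta_k$.
\begin{enumerate}
\item Our main contribution is the proof of Theorem~\ref{thm:SAM}. It shows that
$z_k\to\Delta$ a.s.\ whenever $\sum\beta_k=\infty$, $\sum\gamma_k^2<\infty$, and
$\beta_k/\gamma_k$ has a finite limit. This contains both cases of
\cite[Theorem~3]{APT}.
\item For completeness, we give short proofs of \cite[Theorems~1 and~2]{APT},
including their convergence rates.
\item For polynomial stepsizes, Theorem~\ref{thm:poly} removes square summability
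and gives a convergence rate for $z_k$.
\end{enumerate}
Apart from elementary inequalities, we use only three classical results: the
strong law of large numbers; Hoeffding's inequality \cite{Hoeffding}, which gives
$\Pr\{N_k\le ak-t\}\le e^{-2t^2/k}$ for $t\ge0$; and Doob's theorem that a
nonnegative supermartingale converges a.s.\ to a finite limit. The proof of
Theorem~\ref{thm:SAM} needs only the last of these.

\section{Analysis of the Estimators}
\label{sec:analysis}

Throughout, $c$ and $C$ denote positive constants that do not depend on $k$ and
may change from line to line. These constants, and the threshold implicit in
``for large $k$'', are deterministic. We write $\E_k$ for conditional expectation
given $\cF_k=\sigma(I_1,\dots,I_k)$. Each iterate takes finitely many values, so
all expectations below are finite.

Let $w_k$ stand for either $y_k$ or $z_k$, and put
$M_{k+1}=(I_{k+1}-1+a)(w_k+p)$. Since $(1-a)p=a\Delta$, we have
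\begin{equation}\label{e:noise}
  I_{k+1}(w_k+p)-w_k=-a(w_k-\Delta)+M_{k+1},\qquad
  \E_kM_{k+1}=0,\qquad |M_{k+1}|\le C(1+|w_k-\Delta|).
\end{equation}

\subsection{LLN Estimator}

\begin{theorem}[{\cite[Theorem~1]{APT}}]\label{thm:LLN}
Let $x_k$ be given by \eqref{e:LLN}.
\begin{enumerate}
\item If $\alpha_k/k\to0$, then $x_k\to\Delta$ a.s.
\item If also $\log(k/\alpha_k)/k\to0$, then
$\E|x_k-\Delta|=O(\max\{k^{-1/2},\alpha_k/k\})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $a(\Delta+p)=p$,
\[
  x_k-\Delta=\frac{(\Delta+p)(ak-N_k)-\Delta\alpha_k}{N_k+\alpha_k}.
\]
The strong law gives $N_k/k\to a$ a.s., which proves Statement~1.

As in \cite{APT}, we get the rate by splitting off the event that the denominator
is small. Since $\E|N_k-ak|\le\sqrt k$, the event $\{N_k\ge ak/2\}$ contributes
$O(k^{-1/2}+\alpha_k/k)$ to $\E|x_k-\Delta|$. Its complement has probability at
most $e^{-a^2k/2}$, and we always have
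$|x_k-\Delta|\le\Delta+pk/\alpha_k=e^{o(k)}$. The contribution of the complement
is therefore exponentially small.
\end{proof}

\subsection{SA Estimator}

\begin{theorem}[{\cite[Theorem~2]{APT}}]\label{thm:SA}
Let $y_k$ be given by \eqref{e:SA}.
\begin{enumerate}
\item If $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$, then $y_k\to\Delta$ a.s.
\item If $\eta_k=(k+1)^{-\tau}$ with $0<\tau<1$, then
$\E|y_k-\Delta|=O(k^{-\tau/2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
This is the classical argument. Let $V_k=(y_k-\Delta)^2$. By \eqref{e:noise},
\[
  \E_kV_{k+1}=(1-a\eta_k)^2V_k+\eta_k^2\,\E_kM_{k+1}^2
  \le(1-2a\eta_k)V_k+C\eta_k^2(1+V_k).
\]
Lemma~\ref{lem:RS} in the appendix gives Statement~1. In the setting of
Statement~2, we get $\E V_{k+1}\le(1-a\eta_k)\E V_k+C\eta_k^2$ for large $k$.
Lemma~\ref{lem:Chung} then gives $\E V_k=O(\eta_k)$, and
$\E|y_k-\Delta|\le(\E V_k)^{1/2}$.
\end{proof}

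\subsection{SA Estimator with Momentum}

We use the rescaled velocity $u_k$ of \cite{APT}, together with the gradient
$g_k$ and their combination $v_k$:
\[
  u_k=\frac{z_k-z_{k-1}}{\beta_{k-1}},\qquad g_k=a(z_k-\Delta),\qquad
  v_k=g_k+\omega u_k .
\]
By \eqref{e:noise}, the rule \eqref{e:SAM} says that
$\beta_ku_{k+1}=\eta_k(M_{k+1}-g_k)+(\beta_k-\omega\eta_k)u_k$. Hence
\begin{equation}\label{e:system}
  g_{k+1}-g_k=a\beta_ku_{k+1},\qquad u_{k+1}-u_k=\gamma_k(M_{k+1}-v_k).
\end{equation}

\begin{theorem}\label{thm:SAM}
Let $z_k$ be given by \eqref{e:SAM}, and let $\gamma_k=\eta_k/\beta_k$. Suppose
that
\[
  \sum_k\beta_k=\infty,\qquad \sum_k\gamma_k^2<\infty,\qquad
  \frac{\beta_k}{\gamma_k}\to\rho\in[0,\infty).
\]
Then $z_k\to\Delta$ a.s.
\end{theorem}

Two remarks precede the proof.

\begin{remark}
Theorem~3 of \cite{APT} has two cases. The one-timescale case assumes
$\beta_k=\gamma_k$, $\sum\beta_k=\infty$, and $\sum\beta_k^2<\infty$; it is
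covered with $\rho=1$. The two-timescale case assumes
$\sum\beta_k=\sum\gamma_k=\infty$, $\sum(\beta_k^2+\gamma_k^2)<\infty$, and
$\beta_k/\gamma_k\to0$; it is covered with $\rho=0$. As in \cite{APT}, no
monotonicity of the stepsizes and no lower bound on $\omega>0$ is needed.
\end{remark}

\begin{remark}\label{rem:energy}
The Lyapunov function below comes from a classical device for damped
oscillations. When $\beta_k=\gamma_k$, the error $e=z-\Delta$ mimics a solution
of $\ddot e+\omega\dot e+ae=0$, with $u=\dot e$ and $v=-\ddot e$. The energy
$\mathcal E(e)=ae^2+\dot e^2$ decreases at rate $2\omega u^2$, which vanishes
whenever the velocity does. But $\dot e$ solves the same equation, and its energy
decreases at rate $2\omega v^2$. So the sum
$a\mathcal E(e)+\mathcal E(\dot e)=g^2+v^2+2au^2$ decreases strictly away from
equilibrium. To cover all regimes, we multiply its last term by $\rho$.
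\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:SAM}]
For $(g,u)\in\Real^2$, write $v=g+\omega u$ and define
\[
  Q(g,u)=g^2+v^2+2a\rho\,u^2 .
\]
Since $\omega>0$, both $Q$ and $u^2+v^2$ are positive definite quadratic forms in
$(g,u)$. So they are comparable, and every linear function of $(g,u)$ is bounded
by $C\sqrt Q$ in absolute value.

The gradient of $Q$ is $(4v-2\omega u,\ 2\omega v+4a\rho u)$. This gives the
identity
\begin{equation}\label{e:identity}
  \nabla Q\cdot(a\beta_ku,\,-\gamma_kv)
  =-2\omega\,(a\beta_ku^2+\gamma_kv^2)+4a(\beta_k-\rho\gamma_k)\,uv .
\end{equation}
The last term is negligible. Indeed,
$a\beta_ku^2+\gamma_kv^2\ge2\sqrt{a\beta_k\gamma_k}\,|uv|$, while, with
$r_k=\beta_k/\gamma_k$,
\[
  \frac{(\beta_k-\rho\gamma_k)^2}{\beta_k\gamma_k}=\frac{(r_k-\rho)^2}{r_k}\to0 .
\]
(If $\rho=0$, the quotient equals $r_k$.) Since $\beta_k\le C\gamma_k$, it
follows that for large $k$ and all $(g,u)$,
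\begin{equation}\label{e:drift}
  \nabla Q\cdot(a\beta_ku,\,-\gamma_kv)
  \le-\omega\,(a\beta_ku^2+\gamma_kv^2)\le-c\beta_kQ .
\end{equation}

Now let $Q_k=Q(g_k,u_k)$ and $D_k=(g_{k+1}-g_k,\,u_{k+1}-u_k)$. From
\eqref{e:noise}, \eqref{e:system}, and the boundedness of $\gamma_k$ and
$\beta_k/\gamma_k$, we get
\[
  \E_kD_k=(a\beta_ku_k,\,-\gamma_kv_k)-(a\beta_k\gamma_kv_k,\,0),\qquad
  \E_k|D_k|^2\le C\gamma_k^2(1+Q_k).
\]
Take conditional expectations in the exact expansion
$Q_{k+1}=Q_k+\nabla Q(g_k,u_k)\cdot D_k+Q(D_k)$. The first part of $\E_kD_k$ is
handled by \eqref{e:drift}, and the second contributes at most $C\gamma_k^2Q_k$.
Therefore, for large $k$,
\[
  \E_kQ_{k+1}\le(1-c\beta_k)Q_k+C\gamma_k^2(1+Q_k).
\]
Lemma~\ref{lem:RS} gives $Q_k\to0$ a.s. Since $a^2(z_k-\Delta)^2\le Q_k$, the
theorem follows.
\end{proof}

\subsection{Comparison with Existing Proofs}

The proof in \cite{APT} relies on four general theorems: one for boundedness and
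one for convergence, in each of the two regimes \cite{Borkar,LB}. It verifies
their conditions on the limiting ODEs and on the ODEs rescaled at infinity. It
then argues that each theorem survives the perturbation $u_{k+1}-u_k$ in the
position update. Deb and Bhatnagar \cite{DB} extend this route to three
timescales. In our proof, boundedness and convergence come from the same
inequality, and the perturbation is one of the $O(\gamma_k^2)$ terms.

The shortest alternative that we can assemble from the literature uses
Vidyasagar's two papers, which also rest on the Robbins--Siegmund theorem. For
one timescale, \cite{V23} derives a Lyapunov function from the exponential
stability of the limiting ODE; one must check that stability and add the
perturbation to the argument. For two timescales, \cite{V26} follows Saberi and
Khalil \cite{SK}. It combines Lyapunov functions for the slow and the fast
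subsystem and bounds their interaction when the stepsize ratio is small. Its main
theorem allows biased observations, and it implies the case $\rho=0$ above once
its hypotheses are checked. Doan \cite{Doan} used a composite function of this
kind earlier, under additional conditions on the stepsizes and the noise.

For $\rho=0$, our form $g^2+v^2$ is such a composite function, and we claim no
novelty for it. On its own, however, it cannot prove the theorem: by
\eqref{e:identity}, its drift is indefinite when $\beta_k=\gamma_k$ and
$\omega^2<a$. The term $2a\rho u^2$ repairs this by cancelling the cross term to
leading order. As a result, the single identity \eqref{e:identity} replaces the
stability analysis, both constructions of Lyapunov functions, and the division
into cases.

Supermartingale arguments have also been applied directly to heavy-ball methods,
in other settings. Liu and Yuan \cite{LY} take a constant momentum coefficient,
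and Vidyasagar \cite{V25} keeps it bounded away from $1$. Sebbouh, Gower, and
Defazio \cite{SGD} derive both parameters from a decreasing auxiliary sequence.
The papers \cite{GPS,BBHS} allow the coefficient to tend to $1$ and treat
nonconvex objectives, through discretizations of a second-order ODE.

\section{Polynomial Stepsizes}
\label{sec:poly}

Let $\beta_k=(k+1)^{-\sigma}$ and $\eta_k=(k+1)^{-\tau}$ for $k\ge0$. Two
conjectures are made in \cite[Section~2]{APT}. The first is that $z_k\to\Delta$
a.s.\ also when $\sigma\le1/2$ and $\sigma<\tau\le2\sigma$. The second, motivated
by bounds for linear two-timescale schemes such as \cite{Kaledin}, is that
$\E|z_k-\Delta|=O(k^{-\sigma/2})$ up to logarithmic factors. The next result
proves the first, and it proves the second for $\sigma<1$.

\begin{theorem}\label{thm:poly}
Suppose that $0<\sigma<1$ and $\sigma<\tau\le2\sigma$. Then
$\E|z_k-\Delta|^{2m}=O(k^{-m\sigma})$ for every integer $m\ge1$. Consequently,
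$\E|z_k-\Delta|=O(k^{-\sigma/2})$ and $z_k\to\Delta$ a.s.
\end{theorem}

We reuse \eqref{e:drift} in coordinates in which the noise has size $\beta_k$
rather than $\gamma_k$. The change of variables is a version of the familiar one
that adds the accumulated momentum to the iterate \cite{SGD,LY}. The use of high
moments in place of square summability is also standard.

\begin{proof}
Here $\beta_k\le\gamma_k\to0$ and $1/k=o(\beta_k)$, and $\beta_k/\gamma_k$ tends
to some $\rho\in\{0,1\}$. In particular, \eqref{e:drift} holds, since its
derivation used only the convergence of this ratio. Define
\[
  \hat u_k=z_k-\Delta,\qquad
  \hat v_k=-\frac{\zeta_k(z_k-z_{k-1})}{\gamma_k},\qquad
  \hat g_k=\hat v_k-\omega\hat u_k,\qquad
  G_k=M_{k+1}-a\hat u_k .
\]
The rule \eqref{e:SAM} becomes
\[
  \hat u_{k+1}-\hat u_k=-\gamma_k(\hat v_k-\beta_kG_k).
\]
Hence $\hat v_{k+1}=\kappa_k(\hat v_k-\beta_kG_k)$, where
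\[
  \kappa_k=\frac{\zeta_{k+1}\gamma_k}{\gamma_{k+1}}
  =\frac{\beta_{k+1}}{\beta_k}\,\frac{\gamma_k}{\gamma_{k+1}}\,(1-\omega\gamma_{k+1})
  =1-\omega\gamma_k+\theta_k,\qquad \theta_k=O(1/k).
\]
The terms containing $\omega\gamma_k$ cancel in the increment of $\hat g_k$,
leaving
\[
  \hat g_{k+1}-\hat g_k=-\beta_kG_k+\theta_k(\hat v_k-\beta_kG_k).
\]

In the rest of this proof, $Q_k=Q(\hat g_k,\hat u_k)$ and $D_k$ is the increment
of $(\hat g_k,\hat u_k)$. Put $S_k=\gamma_k\hat v_k^2+\beta_kQ_k$. By
\eqref{e:noise}, $\E_kG_k=-a\hat u_k$ and $G_k^2\le C(1+Q_k)$. So
\[
  \bigl|\E_kD_k-(a\beta_k\hat u_k,\,-\gamma_k\hat v_k)\bigr|
  \le C(|\theta_k|+\gamma_k\beta_k)\sqrt{Q_k},\qquad
  |D_k|^2\le C(\gamma_kS_k+\beta_k^2).
\]
Since $|\theta_k|+\gamma_k\beta_k=o(\beta_k)$, the first bound and
\eqref{e:drift} give $\nabla Q(\hat g_k,\hat u_k)\cdot\E_kD_k\le-cS_k$ for large
$k$.

The function $Q^m$ is a homogeneous polynomial of degree $2m$. By Taylor's
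theorem,
\[
  Q_{k+1}^m\le Q_k^m+mQ_k^{m-1}\,\nabla Q(\hat g_k,\hat u_k)\cdot D_k
  +C\bigl(Q_k^{m-1}|D_k|^2+|D_k|^{2m}\bigr).
\]
As $\gamma_kS_k\le CQ_k$, the last term is at most
$C(\gamma_kS_kQ_k^{m-1}+\beta_k^2Q_k^{m-1}+\beta_k^{2m})$. For large $k$, the
first of these three summands is absorbed by the drift, because $\gamma_k\to0$.
Using $S_k\ge\beta_kQ_k$, we obtain
\[
  \E_kQ_{k+1}^m\le(1-c\beta_k)Q_k^m+C\bigl(\beta_k^2Q_k^{m-1}+\beta_k^{2m}\bigr).
\]
For any $\varepsilon>0$, we have
$\beta_kQ_k^{m-1}\le\varepsilon Q_k^m+\varepsilon^{1-m}\beta_k^m$; to see this,
consider whether or not $\beta_k\le\varepsilon Q_k$. Taking $\varepsilon$ small
gives, for large $k$,
\[
  \E Q_{k+1}^m\le(1-c\beta_k)\,\E Q_k^m+C\beta_k^{m+1}.
\]
By Lemma~\ref{lem:Chung}, $\E Q_k^m=O(\beta_k^m)$. Since $\hat u_k^2\le CQ_k$,
this is the required moment bound.

The case $m=1$ gives the rate. If $m\sigma>1$, then $\sum_k|z_k-\Delta|^{2m}$ has
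finite mean, so $z_k\to\Delta$ a.s.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

The convergence of the SAM estimator follows from one identity for the form
$g^2+v^2+2a\rho u^2$, whether the recursion has one timescale or two. The same
identity also yields rates for polynomial stepsizes. We have not treated the rate
at the endpoint $\sigma=1$, where a.s.\ convergence for $3/2<\tau\le2$ follows
from Theorem~\ref{thm:SAM}. The identity uses the linearity of the gradient, and
it would be interesting to find an equally short argument for general strongly
convex objectives.

\appendix
\section{Convergence of Recursive Inequalities}

The first lemma is a special case of the Robbins--Siegmund theorem \cite{RS}.

\begin{lemma}\label{lem:RS}
Let $V_k\ge0$ be integrable and $\cF_k$-measurable. Let $b_k,d_k\ge0$ be
deterministic, with $\sum b_k=\infty$ and $\sum d_k<\infty$. If
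\[
  \E_kV_{k+1}\le(1-b_k)V_k+d_k(1+V_k)\qquad\text{for all }k\ge k_0,
\]
then $V_k\to0$ a.s.
\end{lemma}

\begin{proof}
The products $P_k=\prod_{j\ge k}(1+d_j)$ are finite and decrease to $1$. The
hypothesis reads $\E_k(1+V_{k+1})\le(1+d_k)(1+V_k)-b_kV_k$. Multiplying it by
$P_{k+1}\ge1$ shows that
\[
  P_k(1+V_k)+\sum_{j=k_0}^{k-1}b_jV_j,\qquad k\ge k_0,
\]
is a nonnegative supermartingale. By Doob's theorem, it has a finite limit a.s.
Thus, a.s., $\sum b_jV_j<\infty$ and $V_k$ converges. Since $\sum b_j=\infty$,
the limit of $V_k$ is $0$.
\end{proof}

The second lemma is a form of Chung's lemma \cite{Chung}. It is needed only for
the rate in Theorem~\ref{thm:SA} and for Theorem~\ref{thm:poly}.

\begin{lemma}\label{lem:Chung}
Let $\delta_k=(k+1)^{-\sigma}$ with $0<\sigma<1$, and let $m,c,C>0$. If real
numbers $s_k\ge0$ satisfy $s_{k+1}\le(1-c\delta_k)s_k+C\delta_k^{m+1}$ for large
$k$, then $s_k=O(\delta_k^m)$.
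\end{lemma}

\begin{proof}
We have $\delta_{k+1}^m/\delta_k^m=1-O(1/k)$ and $1/k=o(\delta_k)$. So we can
choose $k_0$ such that, for $k\ge k_0$, the hypothesis holds, $c\delta_k\le1$,
and $(1-c\delta_k/2)\delta_k^m\le\delta_{k+1}^m$. Take $K\ge2C/c$ with
$s_{k_0}\le K\delta_{k_0}^m$. If $k\ge k_0$ and $s_k\le K\delta_k^m$, then
$s_{k+1}\le K(1-c\delta_k/2)\delta_k^m\le K\delta_{k+1}^m$. The claim follows by
induction.
\end{proof}

\end{document}
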